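\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\begin{document}

\title{\Large The Worst-Case Mixing Exponent of the Gibbs Sampler for\\ Gaussian Dirichlet Process Mixture Input Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a Dirichlet process mixture (DPM) serves as the input model of a stochastic simulation, the statistical guarantees concern the exact posterior, while the simulation is driven by the output of a Gibbs sampler. We study the gap between the two for univariate location-scale mixtures of normals with the conjugate normal--inverse-gamma base measure. If the dispersion parameter is fixed and the $m$ observations come from a bounded density with an exponential moment, then almost surely the sampler mixes from every initial state within $\exp(m^{2/3+o(1)})$ sweeps. The exponent $2/3$ is sharp: one fixed continuous density attains it along a sequence of sample sizes. For base measures whose density decays like $\exp(-\sigma^{-\gamma})$ at small scales $\sigma$, the sharp exponent is $\gamma/(1+\gamma)$. The slow mixing also affects the output. Suppose that the conjugate sampler starts from a random allocation to a fixed number of clusters and runs for polynomially many sweeps. For suitable densities, which depend on $m$ and have $\beta$ uniformly bounded derivatives, with probability tending to one every sampled input model has Kolmogorov--Smirnov error at least of order $(\log m)^{-\beta-1}$. Exact posterior draws have error at most $m^{-1/2}$, up to logarithmic factors, on the same densities. The lower bounds allow a prior on the dispersion parameter. They do not cover the start in which every observation is its own cluster.
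\end{abstract}

\noindent\textbf{Keywords:} Dirichlet process mixtures, Gibbs sampler, mixing time, input uncertainty, stochastic simulation, canonical paths

\section{Introduction}

Simulation models of queues, supply chains and production lines are driven by input distributions that have to be estimated from data. The resulting \textit{input uncertainty} can be quantified by placing a prior on the input distribution, drawing input models from the posterior, and running the simulation at each draw. Xie, Li, Wu and Zhang \cite{Xie} developed this approach with Dirichlet process mixture (DPM) priors. They gave conditions under which their empirical credible interval (CrI) converges to the true mean response. In their experiments the fitted input models were usually closer to the truth than the empirical distribution in Kolmogorov--Smirnov (KS) distance.

The theorems in \cite{Xie} assume exact posterior draws. The procedure obtains its draws from the Gibbs sampler of \cite{EW,Neal} after a fixed burn-in, and its cost estimate, $\mathcal O(Bm\log m)$ for $B$ draws from $m$ observations, does not account for the time to converge. The general theory of DPM density estimation \cite{GV,Tokdar,CD} likewise describes the exact posterior. \textit{How many sweeps does the sampler need, and what does it deliver if it is stopped earlier?}

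Earlier work on this question is of two kinds. Empirical studies show that one-at-a-time updates can remain in a poor clustering for a long time, and they recommend split--merge moves \cite{JN} or many initial clusters \cite{HLR}. On the theoretical side, the closest work is that of Petrone, Roberts and Rosenthal \cite{PRR}. They proved uniform ergodicity, with a quantitative bound, for a class of DPM Gibbs samplers, and left sharper general bounds open. For finite Gaussian mixtures, Tosh and Dasgupta \cite{TD} proved lower bounds on the mixing time, and Mou et al.\ \cite{Mou} gave a polynomial-time sampler for a tempered two-component posterior. More recently, Ascolani, Manildo and Zanella \cite{AMZ} compared reversible and non-reversible mixture samplers through asymptotic variances and scaling limits, and Franzolini and Gaffi \cite{FG} bounded the cost of an iteration of DPM slice samplers. Outside mixture models, Bandeira et al.\ \cite{BMNW} showed that local samplers can take exponential time to reach a statistically consistent posterior. We know of no published matching upper and lower bounds for a location-scale DPM.

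In this paper, we obtain such bounds for the univariate Gaussian kernel. The obstacle to mixing comes from the base measure. The conjugate prior charges about $\sigma^{-2}$ in log probability for a component of scale $\sigma$. If the true density has a fine ripple, the posterior pays this charge, because narrow components improve the likelihood by more. The sampler, however, must narrow a component gradually, and the likelihood does not improve until the component is almost as narrow as the ripple. Conversely, on the line one mixture can be changed into another from left to right, so that only a few narrow components have to be paid for at any moment. These two arguments give the same exponent.

Our contributions are the following.
\begin{enumerate}
\item For the conjugate base measure and a fixed dispersion parameter, we show that the worst-case mixing time over bounded densities with an exponential moment is $\exp(m^{2/3+o(1)})$. For a base measure with scale index $\gamma$ (Definition~\ref{def:index}), the exponent is $\gamma/(1+\gamma)$. The upper bound holds from every initial state.
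\item We show that smoothness does not restore polynomial mixing. For each integer $\beta\ge0$, one fixed density with $\beta$ bounded derivatives has exponent at least $\gamma/(2\beta+1+\gamma)$ along a sequence of sample sizes. This holds with or without a prior on the dispersion parameter.
\item We show that the failure is visible in the fitted input model. From a random allocation to a fixed number of clusters, polynomially many sweeps give only logarithmic worst-case accuracy over smooth densities, and the CrI for a suitable bounded response has coverage tending to zero. On the same densities, the exact posterior has nearly parametric accuracy in KS distance.
\end{enumerate}

Section~\ref{sec:main} describes the sampler and states the results, and Section~\ref{sec:concl} concludes. The proofs are in the appendices.

\section{The Running Time of the DPM Gibbs Sampler}\label{sec:main}

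The real-world data $\mathbf X_m=\{X_1,\ldots,X_m\}$ are i.i.d.\ from a distribution $F^c$ with density $f^c$. The mean response of the simulation at an input model $F$ is $\mu(F)$, and the target is $\mu^c=\mu(F^c)$. We specify the input model in Section~\ref{sec:model} and the sampler in Section~\ref{sec:sampler}. We then study the mixing time in Section~\ref{sec:mix} and the accuracy of the output in Section~\ref{sec:acc}. The letters $c$ and $C$ denote positive constants that do not depend on $m$ or on the data and may change from line to line.

\subsection{Input Model and Base Measure}\label{sec:model}

Let $\phi$ be the standard normal density, and let $h(x|\psi)=\sigma^{-1}\phi((x-u)/\sigma)$ for $\psi=(u,\sigma)\in\Psi=\mathbb R\times(0,\infty)$. The input model is
\[
X_i\mid\psi_i\sim h(\cdot|\psi_i),\qquad \psi_i\mid G\sim G,\qquad G\sim DP(\alpha,G_0).
\]
The dispersion parameter $\alpha$ is either fixed or given a proper prior on $(0,\infty)$. The prior does not depend on $m$.

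\begin{definition}\label{def:index}
The base measure $G_0$ has \emph{scale index} $\gamma>0$ if it has a density $p_0$ and, for some $D\ge1$ and all $(u,\sigma)\in\Psi$ and $t>0$,
\begin{align}
p_0(u,\sigma)&\ge\exp\{-D(1+|u|+\sigma)^D(1+\sigma^{-\gamma})\},\label{G1}\\
G_0(\sigma<t)&\le D\exp(-t^{-\gamma}/D).\label{G2}
\end{align}
\end{definition}

The conjugate normal--inverse-gamma measure used in \cite{Xie} has
\[
p_0(u,\sigma)\propto\sigma^{-v_0-2}\exp\big[-\{\sigma_0^2+m_0(u-u_0)^2\}/(2\sigma^2)\big],
\]
so its scale index is $2$ for all values of the hyper-parameters. Independent normal and gamma priors on $u$ and $\sigma^{-\gamma}$ give scale index $\gamma$.

The ties among $\psi_1,\ldots,\psi_m$ define a partition $\rho$ of the observations into clusters. Given $\alpha$, its prior probability is
\begin{equation}\label{ewens}
\frac{\prod_{S\in\rho}\alpha\,(|S|-1)!}{\alpha(\alpha+1)\cdots(\alpha+m-1)},
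\end{equation}
and the cluster parameters are independent draws from $G_0$. We call $\omega=(\psi_1,\ldots,\psi_m,\alpha)$ the \textit{state}, write $\pi$ for its posterior distribution, and put $\sigma_{\min}=\min_i\sigma_i$.

\subsection{Gibbs Sampler and Uncertainty Quantification Procedure}\label{sec:sampler}

One \textit{sweep} of the sampler has three steps.
\begin{itemize}
\item[(a)] For $i=1,\ldots,m$ in turn, draw $\psi_i$ from its full conditional distribution, which is proportional to
\[
h(X_i|\psi)\Big(\sum_{j\ne i}\delta_{\psi_j}+\alpha G_0\Big)(d\psi).
\]
\item[(b)] Independently for each cluster $S$, redraw its parameter from the distribution proportional to $\prod_{i\in S}h(X_i|\psi)\,G_0(d\psi)$.
\item[(c)] Apply a further transition that leaves $\pi$ invariant and never reduces $\sigma_{\min}$ below half of its current value.
\end{itemize}
Steps (a) and (b) form Algorithm~2 of \cite{Neal}. Step (c) may be omitted. It may also be the update of $\alpha$ from \cite{EW}, as in the Gaussian-kernel sampler of \cite{Xie}, or any other measurable rule with the two stated properties for all data sets. If $\mathsf P$ is the transition kernel of a sweep, the \textit{mixing time} is
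\[
\tmix(\mathbf X_m)=\min\Big\{t:\ \sup_\omega\|\mathsf P^t(\omega,\cdot)-\pi\|_{TV}\le\tfrac14\Big\}.
\]

Following \cite{Xie}, a state determines the input model $\widetilde F$ with density
\begin{equation}\label{ftilde}
\widetilde f(x)=\frac1{m+\alpha}\Big\{\sum_{i=1}^mh(x|\psi_i)+\alpha\int h(x|\psi)\,dG_0\Big\}.
\end{equation}
The procedure records input models $\widetilde F^{(1)},\ldots,\widetilde F^{(B)}$ at the ends of $B$ sweeps. It runs $n_b$ independent replications at $\widetilde F^{(b)}$, computes their mean $\bar Y_b$, and reports as the CrI an interval between two order statistics of $\bar Y_1,\ldots,\bar Y_B$.

\subsection{The Mixing Exponent}\label{sec:mix}

For an integer $\beta\ge0$, let $\|\cdot\|_{C^\beta}$ be the largest supremum norm among the derivatives of orders $0,\ldots,\beta$. Let $\mathcal N_\beta$ be the set of densities $f$ such that $f/\phi$ has $\beta$ continuous derivatives and $\|f/\phi-1\|_{C^\beta}\le1/2$. These densities have Gaussian tails, and their derivatives up to order $\beta$ are bounded uniformly over $\mathcal N_\beta$.

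\begin{theorem}\label{thm:mix}
Suppose that $G_0$ has scale index $\gamma$.
\begin{itemize}
\item[(i)] Let $\alpha$ be fixed and $s=m^{-1/(1+\gamma)}$. For all large $m$, every data set such that
\begin{equation}\label{data}
\max_i|X_i|\le(\log m)^2\quad\text{and}\quad\sup_x\#\{i:x\le X_i\le x+s\}\le ms\log m
\end{equation}
satisfies
\[
\tmix(\mathbf X_m)\le\exp\big\{m^{\gamma/(1+\gamma)}(\log m)^C\big\}.
\]
If $f^c$ is bounded and $\E e^{c|X_1|}<\infty$ for some $c>0$, then almost surely \eqref{data} holds for all large $m$.
\item[(ii)] Let $\alpha$ be fixed or random, let $\beta\ge0$ be an integer, and let $0<r<\gamma/(2\beta+1+\gamma)$. There are densities $f_m\in\mathcal N_\beta$ such that, when $f^c=f_m$,
\[
\Prob\big(\tmix(\mathbf X_m)\ge\exp(m^r)\big)\to1 .
\]
\item[(iii)] Let $\alpha$ be fixed or random, and let $\beta\ge0$ be an integer. There is a single density $f^c\in\mathcal N_\beta$ such that, almost surely,
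\[
\limsup_{m\to\infty}\frac{\log\log\tmix(\mathbf X_m)}{\log m}\ge\frac{\gamma}{2\beta+1+\gamma}.
\]
\end{itemize}
\end{theorem}

Part (i) is proved in Appendix~\ref{app:upper}, and Parts (ii) and (iii) in Appendix~\ref{app:lower}. At $\beta=0$ the upper and lower exponents agree.

\begin{corollary}
Let $\alpha$ be fixed and let $G_0$ have scale index $\gamma$. For every bounded density $f^c$ with an exponential moment,
\[
\limsup_{m\to\infty}\frac{\log\log\tmix(\mathbf X_m)}{\log m}\le\frac\gamma{1+\gamma}\quad\text{almost surely},
\]
with equality for some continuous density between $\phi/2$ and $3\phi/2$. For the normal--inverse-gamma base measure the exponent is $2/3$.
\end{corollary}

The exponent comes from a balance of two costs. One component of scale $s$ costs about $s^{-\gamma}$ in log prior probability. Fitting the observations in an interval of length $s$ badly costs about $ms$ in log likelihood. The two are equal at $s=m^{-1/(1+\gamma)}$. The choice of base measure, which is usually made to simplify a single sweep, therefore also determines the worst-case number of sweeps.

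\subsection{Accuracy of the Sampled Input Models and the CrI}\label{sec:acc}

A large mixing time could be harmless. It might be caused by an artificial initial state, or by clusterings that differ from each other but give the same input model. The next theorem rules out both explanations.

By a \textit{random allocation to $K$ clusters} we mean the following start. Each observation independently receives a uniform label in $\{1,\ldots,K\}$, and the rest of the state is drawn from the posterior given the resulting partition. The case $K=1$ puts all observations in one cluster.

\begin{theorem}\label{thm:acc}
Suppose that $G_0$ has scale index $\gamma$, let $\alpha$ be fixed or random, and put $\vartheta=1/2+1/\gamma$. Fix integers $\beta\ge0$, $K\ge1$ and $a\ge1$. Run $m^a$ sweeps from a random allocation to $K$ clusters. There are densities $f_m\in\mathcal N_\beta$ such that the following hold when $f^c=f_m$ and $m\to\infty$.
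\begin{itemize}
\item[(i)] With probability tending to one, every convex combination $\bar F$ of the input models at the ends of these sweeps, with density $\bar f$, satisfies
\[
\int|\bar f-f^c|\ge c(\log m)^{-\vartheta\beta},\qquad\sup_x|\bar F(x)-F^c(x)|\ge c(\log m)^{-\vartheta(\beta+1)}.
\]
\item[(ii)] There are functions $\zeta_m:\mathbb R\to[-1,1]$ with the following property. If a replication at $F$ returns $\zeta_m(X)$ with $X\sim F$, and $\min_bn_b\ge(\log m)^{2\vartheta\beta+2}$, then the probability that the CrI contains $\mu^c$ tends to zero, at any nominal level.
\item[(iii)] If the state is instead drawn exactly from $\pi$, then
\[
\E\sup_x|\widetilde F(x)-F^c(x)|\le m^{-1/2}(\log m)^C.
\]
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:acc}. For the conjugate base measure $\vartheta=1$. Thus the computed input model can have KS error of order $(\log m)^{-\beta-1}$ or more, where the empirical distribution has error of order $m^{-1/2}$. Part (iii) shows that this loss is computational, since exact draws from the same posterior match the empirical distribution up to logarithmic factors.

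The procedure in \cite{Xie} starts with every observation in its own cluster. Theorem~\ref{thm:mix}(i) applies to that start when $\alpha$ is fixed. Our lower bounds concern the same transition kernel from other starts, and we do not know whether they hold from that one.

\section{Conclusions}\label{sec:concl}

We have determined the worst-case mixing exponent of the standard Gibbs sampler for univariate Gaussian DPM input models, for a fixed dispersion parameter and bounded densities with an exponential moment. It is $2/3$ for the conjugate base measure and $\gamma/(1+\gamma)$ for scale index $\gamma$. From a random allocation to a fixed number of clusters, polynomially many sweeps can leave a logarithmic error on smooth densities where the exact posterior is accurate at a nearly parametric rate. Posterior convergence rates therefore do not by themselves carry over to the input models that drive a simulation.

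The results are asymptotic and worst-case, so they do not conflict with the good performance reported in \cite{Xie} for $m\le500$. Several questions remain open: the exact exponent for $\beta\ge1$, the upper bound under a prior on $\alpha$, lower bounds from the all-singletons start, and the corresponding results for Gamma and Beta kernels.

\appendix

\section{Appendix: Upper Bound on the Mixing Time}\label{app:upper}

The proof uses canonical paths, and it bounds their congestion by pairing each intermediate state with a complementary one, as in \cite{JS}. Our paths run through unnormalized mixing measures. The main step is to cut such a measure at a point of the line while creating only polylogarithmically many new atoms.

Throughout this appendix $\alpha$ is fixed, the data satisfy \eqref{data}, $m$ is large, and
\[
s=m^{-1/(1+\gamma)},\quad\ell=(\log m)^5,\quad M=e^{6\ell},\quad\eta=e^{-\ell^2/4},\quad k=\lceil\ell^3\rceil .
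\]
Note that $ms=s^{-\gamma}=m^{\gamma/(1+\gamma)}$. The symbol $\Lambda$ stands for $ms(\log m)^C$, with $C$ changing from line to line. Write $h_i=h(X_i|\cdot)$. For a finite measure $\lambda$ on $\Psi$, let $|\lambda|$ be its mass, and put $\lambda h_i=\int h_i\,d\lambda$ and $\|\lambda\|=\int(1+1/\sigma)\,d\lambda$. For a signed measure, $\|\cdot\|$ is applied to its total variation measure. Both $|\lambda|$ and $\lambda h_i$ are at most $\|\lambda\|$.

By \eqref{G2}, $\int(1+1/\sigma)^jdG_0\le m^{Cj}$ for $1\le j\le2m$. Together with \eqref{G1} on $[0,1]\times[1,2]$, this gives
\[
e^{-|S|\ell/4}\le\int\prod_{i\in S}h_i\,dG_0\le e^{|S|\ell/4}
\]
for every nonempty $S\subset\{1,\ldots,m\}$. Since \eqref{ewens} is at least $m^{-Cm}$, we have for all $\rho$ and $i$
\begin{equation}\label{floor}
\pi(\rho)\ge e^{-m\ell},\qquad b_i\equiv\frac\alpha m\int h_i\,dG_0\in[e^{-\ell},1].
\end{equation}

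Under $\E_0$, let $\lambda$ be the gamma process with shape measure $\alpha G_0$. Its atoms $w\delta_\psi$ form a Poisson process with intensity $\alpha w^{-1}e^{-w}dw\,G_0(d\psi)$. Its restrictions to disjoint sets are independent, and the mass of each restriction is gamma distributed and independent of the normalized restriction. We use two consequences, valid for measurable $\Upsilon\ge0$ and $0<\epsilon<1$.

First, if $\kappa:\Psi\to[\epsilon,1]$ takes finitely many values, a change of variables in the masses of its level sets gives the scaling formula (see \cite{TVY})
\begin{equation}\label{scaling}
\E_0\big[\Upsilon(\kappa\lambda)e^{|\lambda|-|\kappa\lambda|}\big]=e^{-\alpha\int\log\kappa\,dG_0}\,\E_0\Upsilon(\lambda)\le\epsilon^{-\alpha}\,\E_0\Upsilon(\lambda).
\end{equation}
Second, let $\mathsf m_\epsilon(dw,d\psi)=\Ind\{w\ge\epsilon\}\,\alpha w^{-1}dw\,G_0(d\psi)$. The measure $\lambda$ has at most $|\lambda|/\epsilon$ atoms of weight at least $\epsilon$, so the multivariate Mecke equation \cite[Chapter~4]{LP} gives
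\begin{equation}\label{mecke}
\E_0\int\Upsilon\Big(\lambda+\sum_{l=1}^dw_l\delta_{\theta_l}\Big)\prod_{l=1}^de^{-w_l}\mathsf m_\epsilon(dw_l,d\theta_l)\le\E_0\big[\Upsilon(\lambda)(|\lambda|/\epsilon)^d\big].
\end{equation}

Define
\[
L(\lambda)=\prod_{i=1}^m(b_i+\lambda h_i),\qquad Z_0=\E_0L,\qquad\Pi(\Upsilon)=\E_0[\Upsilon L]/Z_0,\qquad\mathcal G=\{\|\lambda\|\le M\}.
\]
By \eqref{floor}, $Z_0\ge e^{-m\ell}$. By Jensen's inequality, $\E_0\|\lambda\|^{2m}\le\E_0|\lambda|^{2m}\int(1+1/\sigma)^{2m}dG_0\le m^{Cm}$. Hence
\begin{equation}\label{good}
\Pi(\mathcal G^c)\le e^{m\ell}M^{-m}\,\E_0(1+\|\lambda\|)^{2m}\le e^{-4m\ell}.
\end{equation}

For a cut point $y\in[-\infty,\infty]$, divide $\Psi$ into the left, right and crossing parameters
\[
\mathsf L_y=\{u+\ell\sigma<y\},\qquad\mathsf R_y=\{u-\ell\sigma>y\},\qquad\mathsf C_y=\{|u-y|\le\ell\sigma\}.
\]
Since $z\phi(z)$ decreases for $z\ge1$,
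\begin{equation}\label{tail}
h(x|\psi)\le\ell\phi(\ell)/s\le\eta\qquad\text{whenever }|x-u|\ge\max(\ell\sigma,s).
\end{equation}

\begin{lemma}\label{lem:cut}
Let $|y|\le\ell$ and let $\lambda$ be a finite measure on $\Psi$. There are measures $\lambda^-$ and $\lambda^+$, depending measurably on $\lambda$, each consisting of at most $k$ atoms in $\{|u|\le3\ell^2,\ s\le\sigma\le2\ell\}$, such that $|\lambda^-|+|\lambda^+|\le\lambda(\mathsf C_y)$ and
\begin{equation}\label{dom}
\int_{\mathsf C_y}h(x|\cdot)\,d\lambda\le\int h(x|\cdot)\,d\lambda^\pm+2\eta|\lambda|\qquad\text{if }|x|\le\ell\text{ and }\pm(x-y)\ge2\ell s.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:cut}:}
Restrict $\lambda$ to $\mathsf C_y$. Move all mass with $\sigma>2\ell$ to the point $(0,\ell)\in\mathsf C_y$. This does not decrease the mixture on $[-\ell,\ell]$, because $\phi(0)/2<\phi(1)$.

Next, take $(u,\sigma)\in\mathsf C_y$ with $\sigma>s$. Let $u_t$ be a standard Brownian motion started at $u$, and put $\sigma_t=(\sigma^2-t)^{1/2}$. For every $x$, the process $h(x|u_t,\sigma_t)$ is a bounded martingale on $0\le t\le\sigma^2-s^2$. Stop it when $|u_t-y|=\ell\sigma_t$ or $\sigma_t=s$. By optional stopping, replacing $(u,\sigma)$ by the law of the stopped point changes neither the mass nor the mixture. The resulting measure is carried by the two segments
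\[
I_\pm=\{u=y\pm\ell\sigma,\ s\le\sigma\le2\ell\}
\]
and by the set $\{\sigma\le s,\ |u-y|\le\ell s\}$. If $\pm(x-y)\ge2\ell s$, then by \eqref{tail} the part outside $I_\pm$ contributes at most $\eta|\lambda|$ at $x$.

Finally, we reduce the number of atoms by matching moments, as in \cite{GV}. On $I_\pm$, in the variable $t=\log\sigma$, the kernel is the entire function $e^{-t}\phi(z\mp\ell)$, where $z=(x-y)e^{-t}$. If $|\mathrm{Im}\,t|\le3/8$, then $\mathrm{Re}\,z^2\ge|z|^2/2$, and so
\[
\mathrm{Re}\,(z\mp\ell)^2\ge|z|^2/2-2\ell|z|+\ell^2\ge-\ell^2.
\]
If also $\mathrm{Re}\,t\ge\log s-1$, the kernel therefore has modulus at most $2s^{-1}e^{\ell^2/2}$.

Divide $[\log s,\log2\ell]$ into $\mathcal O(\log m)$ intervals of length at most $1/4$, and let $d=\lceil\ell^2\rceil$. By Cauchy's estimate on a disc of radius $3/8$, the Taylor polynomial of degree $d$ at the midpoint of an interval has error at most $s^{-1}e^{\ell^2/2}3^{-d}\le\eta/2$ on that interval, for every $x$. If the measure on an interval has more than $d$ support points, replace it by its $d$-point Gauss quadrature rule. This operation is measurable, keeps the atoms in the interval and preserves the moments of orders $0,\ldots,d$. It changes the mixture by at most $\eta|\lambda|$ in total. The resulting measures $\lambda^\pm$ have $\mathcal O(\ell^2\log m)\le k$ atoms and satisfy \eqref{dom}. \hfill$\Box$

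\begin{lemma}\label{lem:path}
Let $\lambda,\lambda'$ be independent with law $\Pi$. There is an integer $N\le e^{11\ell}$ such that, on the event $(\lambda,\lambda')\in\mathcal G^2$, one can construct random measures $H_0=\lambda,H_1,\ldots,H_N=\lambda'$ with $\|H_{r+1}-H_r\|\le e^{-2\ell}$ and
\begin{equation}\label{cong}
\E\big[\Ind_{\mathcal G^2}\Upsilon(H_r)\big]\le e^\Lambda\,\Pi(\Upsilon)\qquad\text{for all $r$ and all }\Upsilon\ge0.
\end{equation}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:path}:}

\underline{Step 1: The patches.}
Take equally spaced cut points $-\ell=y_1<\cdots<y_J=\ell$, with spacing at most $s$ and $J\le3\ell/s$. Put $y_0=-\infty$ and $y_{J+1}=\infty$, and write $\mathsf L_j,\mathsf R_j,\mathsf C_j$ for the three sets at $y_j$.

For $1\le j\le J$, apply Lemma~\ref{lem:cut} at $y_j$ to $\lambda$ and to $\lambda'$. Pad each of the four resulting measures to exactly $k$ atoms, using atoms of weight zero at $(0,1)$. Then, independently, add to every weight a uniform variable on $[1,2]$, and to every coordinate $u$ and $\sigma$ a uniform variable on $[0,\eta^2]$. Call the results $\lambda_j^\pm$ and $\lambda_j'^\pm$, and set them to zero for $j=0$ and $j=J+1$. On $\mathcal G^2$ they have the following properties.
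\begin{itemize}
\item Inequality \eqref{dom} holds with error $3\eta M$, since the gradient of the kernel in $\psi$ is at most $Cs^{-2}$ on $\{\sigma\ge s\}$.
\item Each has gained mass at most $2k$, and each has norm at most $e^{7\ell}$.
\item Given $(\lambda,\lambda')$, the atoms are independent and have weights at least one. By \eqref{G1}, each has density at most $R\equiv\exp(\ell^Cs^{-\gamma})$ with respect to $\alpha w^{-1}dw\,G_0(d\psi)$.
\end{itemize}
Put $\xi_j=\lambda_j'^-+\lambda_j^+$ and $\xi'_j=\lambda_j^-+\lambda_j'^+$, and define
\[
T_j=\Ind_{\mathsf L_j}\lambda'+\Ind_{\mathsf R_j}\lambda+\xi_j,\qquad T'_j=\Ind_{\mathsf L_j}\lambda+\Ind_{\mathsf R_j}\lambda'+\xi'_j.
\]
Then $T_0=\lambda$, $T_{J+1}=\lambda'$, and $|T_j|+|T'_j|\le|\lambda|+|\lambda'|+8k$.

\medskip
\underline{Step 2: The path.}
Fix $0\le j\le J$ and $t\in[0,1]$, and let $\mathsf N=\mathsf R_j\cap\mathsf L_{j+1}$. Outside $\mathsf N$, define
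\[
a=(1-t)\Ind_{\mathsf R_j}+t\Ind_{\mathsf R_{j+1}},\qquad a'=(1-t)\Ind_{\mathsf L_j}+t\Ind_{\mathsf L_{j+1}}.
\]
On $\mathsf N$ these formulas would give $1-t$ and $t$. There we use the smaller values $a=(1-2t)_+$ and $a'=(2t-1)_+$, so that $aa'=0$ everywhere. The measure
\[
H^\circ=a\lambda+a'\lambda'+(1-t)\xi_j+t\xi_{j+1}
\]
moves from $T_j$ to $T_{j+1}$ as $t$ runs over $[0,1]$. It is $5e^{7\ell}$-Lipschitz in $t$ for the norm $\|\cdot\|$, and $H^\circ\le(1-t)T_j+tT_{j+1}$.

We now keep all multipliers away from zero. Let $\epsilon=e^{-10\ell}$ and $\kappa=\max(a+a',\epsilon)$. Let $\nu$ equal $\lambda'$ on $\{a'>0\}$ and $\lambda$ elsewhere, and let $\nu'=\lambda+\lambda'-\nu$. Put
\[
H=\kappa\nu+\xi,\qquad\xi=\max(1-t,\epsilon)\,\xi_j+\max(t,\epsilon)\,\xi_{j+1},
\]
and define $H'=\kappa\nu'+\xi'$ in the same way from $\xi'_j$ and $\xi'_{j+1}$. Then $H\ge H^\circ$ and $\|H-H^\circ\|\le5e^{-3\ell}$. The corresponding statements hold for $H'$, so
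\begin{equation}\label{mass}
|H|+|H'|\le|\lambda|+|\lambda'|+8k+1\le3M.
\end{equation}

The path starts at $\lambda$, lists the measures $H$ for $j=0,\ldots,J$ and for $t$ in the grid of $[0,1]$ with $\lceil1/\epsilon\rceil$ equal steps, and ends at $\lambda'$. It has at most $e^{11\ell}$ steps, each of norm at most $15e^{-3\ell}\le e^{-2\ell}$. Inequality \eqref{cong} is trivial at the two endpoints. It remains to prove it for $H$ at a fixed $(j,t)$.

\medskip
\underline{Step 3: The likelihood.}
Suppose that $X_i\ge y_{j+1}+2\ell s$. By \eqref{tail} and Step 1,
\[
\lambda h_i\le(\Ind_{\mathsf R_l}\lambda+\lambda_l^+)h_i+4\eta M,\qquad l=j,\,j+1.
\]
Average these two inequalities with weights $1-t$ and $t$. Since $h_i\le\eta$ on $\mathsf N\subset\mathsf L_{j+1}$, we get $Hh_i\ge H^\circ h_i\ge\lambda h_i-5\eta M$. In the same way, $H'h_i\ge\lambda'h_i-5\eta M$. If $X_i\le y_j-2\ell s$, the same bounds hold with $\lambda$ and $\lambda'$ exchanged. As $5\eta M\le b_i/(2m)$, in both cases
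\[
(b_i+Hh_i)(b_i+H'h_i)\ge\Big(1-\frac1{2m}\Big)^2(b_i+\lambda h_i)(b_i+\lambda'h_i).
\]
No other observations exist when $j=0$ or $j=J$. For the other values of $j$, there are at most $5\ell\,ms\log m$ of them by \eqref{data}. For each, the product for $(\lambda,\lambda')$ is at most $(1+M)^2$ and the product for $(H,H')$ is at least $e^{-2\ell}$. Therefore
\begin{equation}\label{lik}
L(\lambda)L(\lambda')\le e^\Lambda L(H)L(H').
\end{equation}

\medskip
\underline{Step 4: The prior.}
Let $\Upsilon_1=\Upsilon L\,\Ind\{|\cdot|\le3M\}$ and $\Upsilon_2=L\,\Ind\{|\cdot|\le3M\}$. Let $\E_{00}$ denote expectation when $\lambda$ and $\lambda'$ are independent gamma processes. Then $\nu$ and $\nu'$ are also independent gamma processes, because they are obtained by exchanging the restrictions to a deterministic set. By \eqref{mass} and \eqref{lik},
\[
Z_0^2\,\E\big[\Ind_{\mathcal G^2}\Upsilon(H)\big]\le e^\Lambda\,\E_{00}\Big[\Ind_{\mathcal G^2}\,\Upsilon_1(H)e^{|\nu|-|H|}\,\Upsilon_2(H')e^{|\nu'|-|H'|}\Big].
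\]
The measures $\xi$ and $\xi'$ have the same nonrandom number $d\le4k$ of atoms. Since $dw/w$ is invariant under scaling, the conditional joint law of these $2d$ atoms is at most $R^{2d}\mathsf m_\epsilon^{\otimes2d}$. This bound does not depend on $(\lambda,\lambda')$. After inserting it and dropping the indicator, we find that the last expectation is at most $R^{2d}I(\Upsilon_1)I(\Upsilon_2)$, where
\[
I(\Upsilon_p)=\E_0\int\Upsilon_p\Big(\kappa\lambda+\sum_{l=1}^dw_l\delta_{\theta_l}\Big)e^{|\lambda|-|\kappa\lambda|}\prod_{l=1}^de^{-w_l}\mathsf m_\epsilon(dw_l,d\theta_l).
\]
By \eqref{scaling} and \eqref{mecke}, $I(\Upsilon_p)\le\epsilon^{-\alpha}(3M/\epsilon)^d\,\E_0\Upsilon_p$. Finally, $\E_0\Upsilon_1\le Z_0\Pi(\Upsilon)$, $\E_0\Upsilon_2\le Z_0$, and $\epsilon^{-2\alpha}(3MR/\epsilon)^{2d}\le e^\Lambda$. This proves \eqref{cong}. \hfill$\Box$

\medskip
For a function $g$ of the state, let $P_ig=\E_\pi[g\mid\psi_j,\,j\ne i]$ and $\mathcal E(g)=\sum_i\|g-P_ig\|_2^2$, with norms in $L^2(\pi)$. The next lemma is a weak Poincar\'e inequality in the sense of \cite{RW}.

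\begin{lemma}\label{lem:wpi}
For every bounded $g$, we have $\Var_\pi(g)\le e^\Lambda\mathcal E(g)+e^{-3m\ell}\|g\|_\infty^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:wpi}:}
Draw $\lambda$ from $\Pi$. Given $\lambda$, draw $\psi_1,\ldots,\psi_m$ independently, with the law of $\psi_i$ proportional to $h_i(\psi)(\lambda+\frac\alpha mG_0)(d\psi)$. Call this product law $Q_\lambda$, and call the marginal law of the state $\widetilde\pi$.

The moment measure $\E_0\lambda^{\otimes m}$ is a sum over partitions, in which each block $S$ has weight $\alpha(|S|-1)!$ and a common parameter distributed as $G_0$. Adding $\frac\alpha mG_0$ to $\lambda$ multiplies the weight of each singleton block by $1+1/m$ and leaves the other weights unchanged. By \eqref{ewens}, $d\widetilde\pi/d\pi$ is proportional to $1+1/m$ raised to the number of singleton clusters. Thus $e^{-1}\le d\widetilde\pi/d\pi\le e$.

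Let $\bar g(\lambda)$ and $v(\lambda)$ be the mean and variance of $g$ under $Q_\lambda$. By the Efron--Stein inequality \cite{Steele}, the variance of a function of independent variables is at most the sum of its expected conditional variances given all but one of them. Since $P_ig$ does not depend on $\psi_i$, this gives
\begin{equation}\label{ES}
\Pi(v)\le\sum_i\int(g-P_ig)^2d\widetilde\pi\le e\,\mathcal E(g).
\end{equation}

If $\|\lambda_1-\lambda_2\|\le e^{-2\ell}$, then $\|Q_{\lambda_1}-Q_{\lambda_2}\|_{TV}\le\sum_ie^{-2\ell}/b_i\le1/2$. The two laws then have a common part of mass at least $1/2$. Integrating $\{\bar g(\lambda_1)-\bar g(\lambda_2)\}^2\le2\{g-\bar g(\lambda_1)\}^2+2\{g-\bar g(\lambda_2)\}^2$ over it gives
\[
\{\bar g(\lambda_1)-\bar g(\lambda_2)\}^2\le4\{v(\lambda_1)+v(\lambda_2)\}.
\]
Apply this along the path of Lemma~\ref{lem:path}. By the Cauchy--Schwarz inequality and \eqref{cong},
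\[
\Var_\Pi(\bar g)=\tfrac12\E\{\bar g(\lambda)-\bar g(\lambda')\}^2\le4N^2e^\Lambda\,\Pi(v)+4\|g\|_\infty^2\,\Pi(\mathcal G^c).
\]
Since $\Var_\pi(g)\le e\,\Var_{\widetilde\pi}(g)=e\{\Pi(v)+\Var_\Pi(\bar g)\}$, the lemma follows from \eqref{good} and \eqref{ES}. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:mix}(i):}
After the first execution of Step (b), the law of the chain is a mixture of the measures $\pi(\cdot\mid\rho)$, whatever the initial state. By \eqref{floor} and the invariance of $\pi$, its density $g_t$ with respect to $\pi$ after $t\ge1$ sweeps is at most $e^{m\ell}$.

The $i$-th update in Step (a) acts on densities as the orthogonal projection $P_i$. Put $g^{(0)}=g_t$ and $g^{(i)}=P_ig^{(i-1)}$. Since $g^{(i)}$ lies in the range of $P_i$,
\[
\|g_t-P_ig_t\|_2^2\le\|g_t-g^{(i)}\|_2^2\le m\sum_{j=1}^m\|g^{(j-1)}-g^{(j)}\|_2^2=m\big(\|g_t\|_2^2-\|g^{(m)}\|_2^2\big).
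\]
Steps (b) and (c) do not increase the $L^2(\pi)$ norm of a density. With $V_t=\Var_\pi(g_t)$, Lemma~\ref{lem:wpi} therefore gives
\[
V_t\le m^2e^\Lambda(V_t-V_{t+1})+e^{-m\ell}.
\]
Equivalently, $V_{t+1}-e^{-m\ell}\le(1-m^{-2}e^{-\Lambda})(V_t-e^{-m\ell})$. As $V_1\le e^{2m\ell}$, we have $V_t\le1/4$ once $t>1+3m^3\ell e^\Lambda$. The total variation distance is at most $V_t^{1/2}/2$, which proves the bound.

Now suppose that $f^c$ is bounded and has an exponential moment. The first condition in \eqref{data} fails with probability at most $Cme^{-c(\log m)^2}$. Cover $[-(\log m)^2,(\log m)^2]$ by at most $m$ consecutive cells of length $s$. By the Chernoff bound, for large $m$ each cell contains more than $\frac12ms\log m$ observations with probability at most $e^{-ms}$. The failure probabilities are summable in $m$, and the Borel--Cantelli lemma completes the proof. \hfill$\Box$

\section{Appendix: Lower Bounds on the Mixing Time}\label{app:lower}

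From now on $\alpha$ may be fixed or random, and the symbols $s$, $\epsilon$ and $k$ are redefined. Let $Z$ be the marginal density of $\mathbf X_m$ under the DPM prior, and let $\Omega_m=\{\max_i|X_i|\le\log m\}$.

For $0<\epsilon\le1/50$ and $0<s\le1$, define the \textit{comb} of amplitude $\epsilon$ and width $s$ by
\begin{equation}\label{comb}
q(x)=1-\epsilon+2\pi s\epsilon\sum_{j\in\mathbb Z}h(x|2\pi js,s)=1+2\epsilon\sum_{j\ge1}e^{-j^2/2}\cos(jx/s).
\end{equation}
The second form follows from Poisson summation. We have $1-\epsilon\le q\le1+2\epsilon$ and $\|q-1\|_{C^\beta}\le C_\beta\,\epsilon s^{-\beta}$. Put $\tau=2s\sqrt{\log m}$. The formula for the Gaussian characteristic function gives
\begin{equation}\label{blind}
\Big|\int h(x|\psi)\cos(jx/s)\,dx\Big|\le m^{-2},\qquad\Big|\int h(x|\psi)q(x)\,dx-1\Big|\le m^{-2}\qquad(\sigma\ge\tau,\ j\ge1).
\end{equation}

A \textit{combed normal} is a density proportional to $\phi\,q_1\cdots q_d$, where $d\ge0$ and $q_1,\ldots,q_d$ are combs. A product of normal densities is a multiple of a normal density. Hence a combed normal with widths $s_1,\ldots,s_d$ is a countable normal mixture whose scales lie between $\underline\sigma=(1+\sum_js_j^{-2})^{-1/2}$ and $1$.

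The first lemma bounds the marginal density from below.

\begin{lemma}\label{lem:evidence}
Fix integers $d\ge0$ and $K\ge1$. The following hold on $\Omega_m$ for all large $m$.
\begin{itemize}
\item[(i)] Let $f$ be a combed normal with $d$ combs, and put $k=\prod_{j\le d}(2+s_j^{-1}\log m)$. If $k\le m$ and $\underline\sigma\ge1/m$, then
\[
Z\,\pi(\sigma_{\min}\ge\underline\sigma)\ge\exp\{-k\,\underline\sigma^{-\gamma}(\log m)^C\}\prod_if(X_i).
\]
\item[(ii)] Every partition $\rho$ with at most $K$ blocks satisfies $Z\,\pi(\rho)\ge m^{-CK}K^{-m}\prod_i\phi(X_i)$.
\end{itemize}
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:evidence}:}
From the first sum in \eqref{comb}, for each comb, delete the terms centered outside $[-2\log m,2\log m]$. On $[-\log m,\log m]$ this lowers each comb by at most $Ce^{-(\log m)^2/2}$. What remains of $f$ is a mixture $f^\circ=\sum_lp_lh(\cdot|\theta_l)$ with at most $k$ terms and $\sum_lp_l\le1$. Its locations lie in $[-2\log m,2\log m]$, its scales lie in $[\underline\sigma,1]$, and $\prod_if^\circ(X_i)\ge\frac12\prod_if(X_i)$.

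Expand $\prod_if^\circ(X_i)$ as a sum over assignments of the observations to the terms. Consider an assignment with counts $m_l$. Restrict $\alpha$ to a compact subset of $(0,\infty)$ with positive prior probability. By \eqref{ewens}, the induced partition has prior probability at least
\[
m^{-Ck}\frac{\prod_lm_l!}{m!}\ge m^{-Ck}\prod_lp_l^{m_l},
\]
where the last step holds because a multinomial probability is at most one.

Restrict the parameter of the cluster assigned to $\theta_l$ to the square $\theta_l+[0,m^{-5}]^2$. On this square the scale is at least $\underline\sigma$, and $\log h(X_i|\cdot)$ varies by at most $1/m$. By \eqref{G1}, the square has $G_0$-mass at least $\exp\{-\underline\sigma^{-\gamma}(\log m)^C\}$. Each partition comes from at most $m^k$ assignments, so summing over assignments proves (i).

For (ii), use the same estimates for a single assignment, with $p_l=1/K$ and $\theta_l=(0,1)$ for $l\le K$. Each square then has $G_0$-mass at least $cm^{-10}$. \hfill$\Box$

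\medskip
Let $A=\{\sigma_{\min}\ge2\tau\}$. A sweep consists of $m+2$ elementary transitions $Q$: the $m$ updates in Step (a), Step (b), and Step (c). Each preserves $\pi$. Define the flow out of $A$ by
\[
\Phi=\sum_Q\int_AQ(\omega,A^c)\,\pi(d\omega).
\]
If the initial law is at most $R\pi$, then so is the law after every elementary transition. Hence, given the data,
\begin{equation}\label{exit}
\Prob(\text{some transition in the first $T$ sweeps leads from $A$ to $A^c$})\le RT\Phi.
\end{equation}
The next lemma shows that, on average, the comb increases neither the weight of $A$ nor the flow out of it to any useful extent.

\begin{lemma}\label{lem:flow}
Let $f_0$ be a normal mixture whose scales are all at least $\tau$. Let $f^c=f_0q/z$ with $z=\int f_0q$, and put $W=Z/\prod_if_0(X_i)$. For all large $m$,
\[
\E[W\pi(A)]\le2,\qquad\E[W\Phi]\le Cm\,G_0(\sigma<2\tau)^{1/2}.
\]
\end{lemma}

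\noindent\textbf{Proof of Lemma~\ref{lem:flow}:}
Write $p=G_0(\sigma<2\tau)$. By \eqref{blind}, $|z-1|\le m^{-2}$.

Consider an auxiliary experiment, with probability $\Prob^*$ and expectation $\E^*$. Draw $\omega$ from the prior, draw $Y_i\sim h(\cdot|\psi_i)$ independently, and obtain $\omega'$ from $\omega$ by applying $Q$ with data $Y$. Since $Q$ preserves the posterior, $(\omega',Y)$ has the same law as $(\omega,Y)$. Since $f^c/f_0=q/z$, Fubini's theorem gives
\begin{equation}\label{aux}
\E\Big[W\int_AQ(\omega,A^c)\,\pi(d\omega)\Big]=z^{-m}\,\E^*\Big[\prod_iq(Y_i);\ \omega\in A,\ \omega'\notin A\Big].
\end{equation}
In the same way, $\E[W\pi(A)]=z^{-m}\E^*[\prod_iq(Y_i);\,\omega\in A]\le z^{-m}(1+m^{-2})^m\le2$. We now bound \eqref{aux} for each type of transition.

\underline{Step (a).} For the $i$-th update, the event implies that $\sigma'_i<2\tau$ and that $\sigma'_j\ge2\tau$ for $j\ne i$. Condition on $\omega'$. Use \eqref{blind} for $j\ne i$, and $q\le2$ for the index $i$. Since $\psi_i'$ has law $G_0$, the bound is $Cp$.

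\underline{Step (c).} The event implies that $\tau\le\sigma'_{\min}<2\tau$. Conditioning on $\omega'$ and using \eqref{blind} gives the bound $Cmp$.

\underline{Step (b).} Condition on the partition. The triples formed by the old parameter, the observations and the new parameter of a cluster are independent across clusters. Take a union bound over the cluster $S$ whose new scale $\sigma'$ is below $2\tau$. The other clusters have old scales at least $2\tau$, so by \eqref{blind} they contribute a total factor of at most $(1+m^{-2})^m$. The event $\tau\le\sigma'<2\tau$ contributes at most $(1+m^{-2})^mp$, by conditioning on the new parameter.

It remains to treat the event $\{\sigma\ge2\tau,\ \sigma'<\tau\}$, where $\sigma$ is the old scale of $S$. Let $n=|S|$, and let $U$ be the sum of squared deviations of $(Y_i)_{i\in S}$ from their mean. Both $U/\sigma^2$ and $U/\sigma'^2$ are $\chi^2_{n-1}$ variables. Splitting according to whether $U\le2\tau^2(n-1)$, Chernoff's bound gives, for $n\ge2$,
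\[
\Prob^*(\sigma\ge2\tau,\ \sigma'<\tau\mid\rho)\le\Prob\big(\chi^2_{n-1}\le\tfrac{n-1}2\big)+\Prob\big(\chi^2_{n-1}>2(n-1)\big)\le2e^{-(n-1)/11}.
\]
The final bound is trivially true for $n=1$. The same probability is also at most $p$, so it is at most the geometric mean of the two bounds. Since $q\le1+2\epsilon\le e^{1/22}$, this event contributes at most
\[
e^{n/22}(2p)^{1/2}e^{-(n-1)/22}\le2p^{1/2}.
\]
There are at most $m$ clusters. Adding the three cases proves the lemma. \hfill$\Box$

\begin{lemma}\label{lem:perturb}
Fix a combed normal $f_0$, an integer $\beta\ge0$ and $0<r<\gamma/(2\beta+1+\gamma)$. There are combed normals $f_m$ such that $\|(f_m-f_0)/\phi\|_{C^\beta}\to0$ and, when $f^c=f_m$, $\Prob(\tmix\ge\exp(m^r))\to1$.
\end{lemma}

\noindent\textbf{Proof of Lemma~\ref{lem:perturb}:}
Choose $b$ with $r/\gamma<b<1/(2\beta+1+\gamma)$. Let $q$ be the comb with $s=m^{-b}$ and $\epsilon=s^\beta/\log m$, and let $f_m=f_0q/z$. The stated convergence holds because $\|q-1\|_{C^\beta}\to0$ and $f_0/\phi$ has bounded derivatives of all orders. For large $m$ all scales of $f_0$ exceed $2\tau$, so Lemma~\ref{lem:flow} applies. Also $\Prob(\Omega_m)\to1$.

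\underline{The chain stays in $A$.} Lemma~\ref{lem:evidence}(i), applied to $f_0$, gives $W\pi(A)\ge\exp\{-(\log m)^C\}$ on $\Omega_m$. By Lemma~\ref{lem:flow}, \eqref{G2} and Markov's inequality, with probability tending to one
\[
\frac{\Phi}{\pi(A)}=\frac{W\Phi}{W\pi(A)}\le\exp(-c\tau^{-\gamma})\le\tfrac14\exp(-m^r).
\]
By \eqref{exit}, the chain started from $\pi(\cdot\mid A)$ then stays in $A$ for $\lfloor\exp(m^r)\rfloor$ sweeps with probability at least $3/4$.

\underline{The posterior is not in $A$.} The constant term in the cosine series of $q(x)\cos(x/s)$ is $\epsilon e^{-1/2}$, and the other coefficients have a bounded sum. By \eqref{blind},
\[
\int(f_m-f_0)(x)\cos(x/s)\,dx=\epsilon e^{-1/2}+\mathcal O(m^{-2}).
\]
Pinsker's inequality gives $\int f_m\log(f_m/f_0)\ge c\epsilon^2$. We also have $|\log(f_m/f_0)|\le3\epsilon$ and $m\epsilon^2\to\infty$. By Chebyshev's inequality, $\sum_i\log(f_m/f_0)(X_i)\ge cm\epsilon^2$ with probability tending to one. Lemma~\ref{lem:evidence}(i), now applied to $f_m$, gives
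\[
\log W\ge cm\epsilon^2-s^{-1-\gamma}(\log m)^C=c\,m^{1-2\beta b}(\log m)^{-2}-m^{b(1+\gamma)}(\log m)^C.
\]
The right side tends to infinity by the choice of $b$. Since $\E[W\pi(A)]\le2$, it follows that $\pi(A)\to0$ in probability.

Thus, with probability tending to one, the chain started from $\pi(\cdot\mid A)$ is at total variation distance more than $1/2$ from $\pi$ at all times up to $\exp(m^r)$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:mix}(ii) and (iii):}
Part (ii) is Lemma~\ref{lem:perturb} with $f_0=\phi$.

For Part (iii), let $r_j$ increase to $\gamma/(2\beta+1+\gamma)$, and put $f^{(0)}=\phi$ and $m_0=1$. Given $f^{(j-1)}$ and $m_{j-1}$, Lemma~\ref{lem:perturb} provides $m_j>m_{j-1}$ and a combed normal $f^{(j)}$ such that
\[
\|(f^{(j)}-f^{(j-1)})/\phi\|_{C^\beta}\le\frac{2^{-j-1}}{m_{j-1}},\qquad\Prob_{f^{(j)}}\big(\tmix(\mathbf X_{m_j})<\exp(m_j^{r_j})\big)\le2^{-j}.
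\]
The densities $f^{(j)}$ converge to a density $f^c\in\mathcal N_\beta$ with $\int|f^c-f^{(j)}|\le2^{-j}/m_j$. The laws of $\mathbf X_{m_j}$ under $f^c$ and $f^{(j)}$ therefore differ by at most $2^{-j}$ in total variation. By the Borel--Cantelli lemma, almost surely under $f^c$ we have $\tmix(\mathbf X_{m_j})\ge\exp(m_j^{r_j})$ for all large $j$. \hfill$\Box$

\section{Appendix: Accuracy after Polynomially Many Sweeps}\label{app:acc}

We keep the notation of Appendix~\ref{app:lower}, with $f_0=\phi$ and $f^c=f_m=\phi q/z$. For a large constant $C_1$, take
\[
\tau=(C_1\log m)^{-1/\gamma},\qquad s=\frac{\tau}{2\sqrt{\log m}},\qquad\epsilon=c_\beta s^\beta .
\]
Thus $s$ is a constant multiple of $(\log m)^{-\vartheta}$. We choose $c_\beta\le1/50$ so small that $\|q-1\|_{C^\beta}\le1/4$. Then $f_m\in\mathcal N_\beta$ for large $m$.

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:acc}(i):}
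We first show that the initial state is in $A$ with probability tending to one. The density $f_m$ lies between $\phi/2$ and $3\phi/2$. Hence, with probability tending to one, each initial cluster has size $n\ge m/(2K)$, empirical variance at least $1/4$ and empirical second moment at most $2$. Its likelihood at any $\sigma<2\tau$ is then at most $(\sigma^{-1}e^{-1/(8\sigma^2)})^n\le e^{-10n}$. Its marginal likelihood is at least $e^{-3n}$, as one sees by integrating over a small fixed neighborhood of $(0,1)$. The claim follows.

The random allocation gives each partition probability at most $K!\,K^{-m}$. By Lemma~\ref{lem:evidence}(ii), on $\Omega_m$ the initial law is at most $m^{CK}W\pi$, where $C$ does not depend on $C_1$. By \eqref{exit} and Lemma~\ref{lem:flow}, the probability of being outside $A$ at some time in the first $m^a$ sweeps is at most
\[
o(1)+m^{CK+a}\,\E[W\Phi]\le o(1)+Cm^{CK+a+1}G_0(\sigma<2\tau)^{1/2}.
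\]
By \eqref{G2}, we can choose $C_1$ so that this tends to zero and $G_0(\sigma<2\tau)\le m^{-2}$.

Let $\zeta_m(x)=e^{-x^2/2}\cos(x/s)$. If $\sigma\ge2\tau$, then $h(x|\psi)e^{-x^2/2}$ is a normal density of variance $\sigma^2/(1+\sigma^2)\ge\tau^2$, multiplied by a constant at most one. By \eqref{ftilde} and \eqref{blind}, every state in $A$ satisfies
\begin{equation}\label{small}
\Big|\int\zeta_m\,d\widetilde F\Big|\le m^{-2}+G_0(\sigma<2\tau)\le2m^{-2}.
\end{equation}
The same bound holds for convex combinations. On the other hand, the cosine series used in Lemma~\ref{lem:perturb} gives
\begin{equation}\label{large}
\int\zeta_m\,dF^c=\epsilon\,(2e)^{-1/2}+\mathcal O(m^{-2}).
\end{equation}
Therefore $\int\zeta_m\,d(F^c-\bar F)\ge\epsilon/3$ for large $m$. Since $|\zeta_m|\le1$, we get $\int|\bar f-f^c|\ge\epsilon/3$. Since $\int|\zeta_m'|\le5/s$, integration by parts gives $\sup|\bar F-F^c|\ge\epsilon s/15$. \hfill$\Box$

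\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:acc}(ii):}
Here $\mu(F)=\int\zeta_m\,dF$. By Hoeffding's inequality, the probability that $\bar Y_b>\mu(\widetilde F^{(b)})+\epsilon/6$ for some $b$ is at most
\[
m^a\exp\big(-\epsilon^2\min_bn_b/72\big)\le m^ae^{-c(\log m)^2}\to0.
\]
By \eqref{small} and \eqref{large}, with probability tending to one every $\bar Y_b$ is smaller than $\mu^c$. No interval between their order statistics then contains $\mu^c$. \hfill$\Box$

\bigskip
\noindent\textbf{Proof of Theorem~\ref{thm:acc}(iii):}
Lemma~\ref{lem:evidence}(i) gives $Z\ge\exp\{-(\log m)^{C_2}\}\prod_if^c(X_i)$ on $\Omega_m$, for some $C_2\ge2$. Put $\delta=m^{-1/2}(\log m)^{C_2}$. Let $F_G$ be the distribution function of the mixture with mixing measure $G$, and let $\widehat F_m$ be the empirical distribution function.

The Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart} states that $\Prob_F(\sup|\widehat F_m-F|>\delta)\le2e^{-2m\delta^2}$ for every $F$. Let $\Omega'=\{\sup|\widehat F_m-F^c|\le\delta\}$. If $\sup|F_G-F^c|>2\delta$, then $\Omega'$ has probability at most $2e^{-2m\delta^2}$ under $F_G$. On $\Omega_m\cap\Omega'$, insert the lower bound on $Z$ into Bayes' formula and apply Fubini's theorem. This gives
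\[
\E\,\Prob\big(\sup|F_G-F^c|>2\delta\mid\mathbf X_m\big)\le\Prob(\Omega_m^c)+2e^{-2m\delta^2}\big(1+e^{(\log m)^{C_2}}\big)\le1/m
\]
for large $m$. The input model \eqref{ftilde} is the posterior mean of $F_G$ given the state. By Jensen's inequality, $\E\sup|\widetilde F-F^c|\le2\delta+1/m$. \hfill$\Box$

\end{document}
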